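# Finite Convergence of Semidefinite Approximations for Generic Convex Envelopes and Convex Hulls

Claude

*Autonomous unpublished manuscript*

Laraki and Lasserre approximate the convex envelope $\widehat f$ of a rational function $f=p/q$ on a compact basic semi-algebraic set $\mathbf D\subset\mathbb R^n$ by convex functions $f_r$, each evaluated by a semidefinite program. We assume that the constraints are Archimedean, that the active ones have independent gradients, and that $p$ is generic of degree $d\ge 8$. We prove that $f_r=\widehat f$ at a finite order $r$ on every compact subset of $\operatorname{int}\operatorname{co}(\mathbf D)$ that avoids a closed semi-algebraic set of codimension at least $\kappa$. Here $\kappa=5$ if $\mathbf D$ has no corners. With corners $\kappa=2$, and $\kappa=4$ once pairwise products of the constraints are added. On balls and simple polytopes the statement extends to the boundary, and in this form all three values are optimal. We also obtain finite convergence for the convex hull of a compact set defined by one generic inequality of even degree $d\ge8$, when $n\le7$.

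## 1. Introduction

The convex envelope $\widehat f$ of a function on a compact set $\mathbf D$ is rarely known in closed form. For a rational function $f=p/q$ on a basic semi-algebraic set, Laraki and Lasserre [13, Theorem 3.2] construct convex functions $f_r\uparrow\widehat f$ whose values are optimal values of semidefinite programs (SDPs). The convergence is uniform on compact sets where $\widehat f$ is continuous. They obtain equality at a finite order on an interval, and their bivariate experiments stabilize after very few steps.

Much has since been learned about the underlying hierarchy for a single minimization problem. Its optimal worst-case rates have been announced, with formal proofs, in [24]; the error is of order $r^{-4}$ when the active gradients are independent. Building on Scheiderer [19] and Marshall [14], Nie [16] proved finite convergence under independence of the active gradients, strict complementarity and second order sufficiency, which hold generically. Huang, Nie and Yuan [10] extended this approach to generalized moment problems, and Huang [9] bounded the order explicitly under the same conditions. Kriel and Schweighofer [11] obtained one order for a whole family of objectives, provided that their minimizers are interior, uniformly nondegenerate and uniformly separated.

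An envelope involves all the objectives $f-\langle\lambda,\cdot\rangle$ at once. As $\lambda$ varies, minimizers merge, Hessians degenerate and multipliers vanish, even when $p$ is generic. The results just quoted do not apply at such values of $\lambda$, and give no bounded order near them. For convex hulls the situation is similar: exactness is known under curvature or concavity hypotheses [6, 11], and for curves [20].

**Contribution.** Let $\mathbf K=\operatorname{co}(\mathbf D)$. Suppose that the constraints are Archimedean, that the active gradients are independent, and that $p$ is generic of degree $d\ge8$.

(a) There is a closed semi-algebraic set $\Sigma$ of dimension at most $n-\kappa$ such that, on each compact subset of $\operatorname{int}\mathbf K\setminus\Sigma$, one has $f_r=\widehat f$ for some $r$, and the dual SDP is solvable. One has $\kappa=5$ if two constraints are never active together. Otherwise $\kappa=2$, and $\kappa=4$ if pairwise products of the constraints are included (Theorem 3.3).

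(b) For balls and simple polytopes, $\operatorname{int}\mathbf K$ may be replaced by $\mathbf K$. Thus a single relaxation gives the whole envelope on a ball if $n\le4$, and on a simple polytope, with pairwise products, if $n\le3$ (Corollary 3.4).

(c) In the form (b), the values $5$, $2$ and $4$ are optimal for every $n\ge\kappa$, as shown by open sets of polynomials on the ball and on the cube. Products of more than two constraints do not improve the value $4$ (Theorem 3.5).

Concerning sets:

(d) If $n\le7$ and $\mathbf D=\{g\ge0\}$ is compact, with $g$ generic of even degree $d\ge8$, then the outer approximations $\mathbf K_r$ of [13] equal $\mathbf K$ for large $r$ (Theorem 4.1).

We give no explicit bound on $r$, and the exceptional points exhibited in (c) lie on the boundary of $\mathbf K$.

The proof lists the degenerate minimizers that occur in codimension less than $\kappa$, certifies their nonnegative deformations locally, and turns the local certificates into polynomial ones of bounded degree. Counting degenerate contacts goes back to the singularity theory of convex hulls [25], and Lemma 2.6 is a form of the classical versality theorem for corners [23]. The passage from local to global is inspired by [19, 20], and smooth sums of squares are glued as in [15]. Diananda's theorem was used for low-dimensional hulls in [1]. Obstructions by rescaling go back to Scheiderer; see [21].

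## 2. Notation, definitions and preliminary results

Write $\mathbb R[z]_d$ for the polynomials of degree at most $d$ in $z=(z_1,\dots,z_n)$, and s.o.s. for sum of squares. *Generic* means outside a proper algebraic subset. A set of negative dimension is empty. We use the dimension theory of semi-algebraic sets as in [2].

Let
$$\mathbf D=\{z\in\mathbb R^n:\ g_i(z)\ge0,\ i=1,\dots,m\}$$
be compact and nonempty, let $\mathbf K=\operatorname{co}(\mathbf D)$, and put $g_J=\prod_{i\in J}g_i$, with $g_\emptyset=1$. We fix an integer $s\ge1$, the largest number of constraints that may be multiplied together.

**Assumption 2.1.** At every point of $\mathbf D$, the gradients of the active constraints are linearly independent.

This assumption is in force throughout Sections 2 and 3. It implies that all the $g_i$ are positive on some ball. Define
$$\kappa=\begin{cases}5&\text{if no point of }\mathbf D\text{ has two active constraints},\\ 4&\text{otherwise, if }s\ge2,\\ 2&\text{otherwise, if }s=1.\end{cases}\tag{1}$$

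We use three classical results.

- Every nonnegative polynomial of degree at most four in two variables is s.o.s. (Hilbert [7]).
- Every copositive matrix of order at most four is the sum of a positive semidefinite matrix and an entrywise nonnegative one (Diananda [3]). This fails in order five (Horn; see [5]).
- Let $\mathbb R\{\cdot\}$ denote convergent power series, and let $F(t,w)$ be a tuple of such series. If $e_1,\dots,e_l$ span $\mathbb R\{w\}/(F(0,\cdot))$ over $\mathbb R$, then they generate $\mathbb R\{t,w\}/(F)$ as an $\mathbb R\{t\}$-module (the *preparation theorem* [4, Chapter I]).

### 2.1. Preliminaries

Let $f=p/q$ with $q>0$ on $\mathbf D$. Its envelope $\widehat f$ is lower semicontinuous and equals $+\infty$ off $\mathbf K$. On $\mathbf K$,
$$\widehat f(x)=\min\Big\{\sum_{i=0}^n\theta_if(\zeta_i):\ \zeta_i\in\mathbf D,\ \theta_i\ge0,\ \sum\theta_i=1,\ \sum\theta_i\zeta_i=x\Big\};\tag{2}$$
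see [18, §17]. Put
$$\gamma(\lambda)=\min_{\mathbf D}\,(f-\langle\lambda,\cdot\rangle),\qquad P_\lambda=p-(\gamma(\lambda)+\langle\lambda,z\rangle)\,q .$$
The polynomial $P_\lambda$ is nonnegative on $\mathbf D$ and continuous in $\lambda$. If $\lambda\in\partial\widehat f(x)$, then (2) gives
$$\widehat f(x)=\gamma(\lambda)+\langle\lambda,x\rangle,\qquad x\in\operatorname{co}\{\zeta\in\mathbf D:\ P_\lambda(\zeta)=0\}.\tag{3}$$

Let $\mathbf K_{\rm Lip}$ be the set of points of $\mathbf K$ near which $\widehat f|_{\mathbf K}$ is Lipschitz. It is open in $\mathbf K$ and contains $\operatorname{int}\mathbf K$.

**Lemma 2.2.** *(a) For each compact $C\subset\mathbf K_{\rm Lip}$ there is $\ell$ such that every $x\in C$ has a subgradient of norm at most $\ell$.*

*(b) If $\mathbf D$ is a polytope or a ball, then $\mathbf K_{\rm Lip}=\mathbf K$.*

**Proof.** (a) A local Lipschitz constant bounds the subgradients at interior points. Boundary points are obtained as limits, since the graph of $\partial\widehat f$ is closed. Conclude by compactness.

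(b) For polytopes (see also [12]), put $y_i=\theta_i\zeta_i$ in (2). The objective $\sum\theta_if(y_i/\theta_i)$ is Lipschitz. The feasible set is a polyhedron with $x$ in its right-hand side, so it is Lipschitz in $x\in\mathbf K$ by Hoffman's bound [8].

For the unit ball, let $x$ be interior and $\lambda\in\partial\widehat f(x)$. If $P_\lambda$ has an interior zero $\zeta$, then $\lambda=\nabla f(\zeta)$. Otherwise, by (3), it has two zeros $\zeta\ne\zeta'$ on the sphere, and $\lambda=\nabla f(\zeta)+\mu\zeta$ with $\mu\ge0$. For a constant $C_0$ depending only on $f$,
$$0=f(\zeta')-f(\zeta)-\langle\lambda,\zeta'-\zeta\rangle\ge(\mu/2-C_0)|\zeta'-\zeta|^2 .$$
So $\lambda$ is bounded in both cases. Hence $\widehat f$ is Lipschitz on $\operatorname{int}\mathbf K$, and on $\mathbf K$ by continuity along segments. $\square$

**Lemma 2.3.** *Let $h_{i,\nu}\to h_i$ be finitely many convergent sequences of polynomials of bounded degree, with all $h_i$ positive on a common closed ball. Suppose that $\sum_i\sigma_{i,\nu}h_{i,\nu}$ is bounded, where the $\sigma_{i,\nu}$ are s.o.s. of bounded degree. Then, along a subsequence, each $\sigma_{i,\nu}$ is a sum of a fixed number of squares of convergent polynomials.*

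**Proof.** For large $\nu$ every term is nonnegative on the ball, so every $\sigma_{i,\nu}$ is bounded there. Factoring a Gram matrix writes it with a fixed number of squares, which are also bounded there. $\square$

### 2.2. Tame zeros

Let $P\ge0$ on $\mathbf D$, and let $\zeta\in\mathbf D$ be a zero of $P$. Take local coordinates $w=(u,v)$, where $u$ consists of the active $g_i$ and $v$ consists of some of the $z_k-\zeta_k$. Locally $\mathbf D=\{u\ge0\}$, and $\partial_vP(0)=0$.

Split $u=(u',u'')$ so that $\partial_{u'}P(0)=0$ and $\partial_{u''}P(0)>0$. Split $v=(v',v'')$ so that $\partial^2_{v''}P(0)$ is positive definite and has the same rank as $\partial^2_vP(0)$. Let $v''=\phi(u',v')$ solve $\partial_{v''}P=0$ on $\{u''=0\}$, and define the *reduced germ*
$$\rho(u',v')=P(u',0,v',\phi(u',v')).$$
Taylor's formula gives analytic $U_i$ and $B$ with
$$P=\rho+\sum_iu''_iU_i+(v''-\phi)^TB\,(v''-\phi),\qquad U_i(0)>0,\quad B(0)\succ0.\tag{4}$$

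The germ $\rho$ is nonnegative for $u'\ge0$. Its value, its gradient and $\partial^2_{v'}\rho$ vanish at $0$. Put $j=\dim u'$, $c=\dim v'$ and $A=\frac12\partial^2_{u'}\rho(0)$. The matrix $A$ is copositive. We drop the primes when only $\rho$ is involved.

**Definition 2.4.** The zero $\zeta$ is *tame* if, for some choice of the above coordinates, one of the following holds. The last three types are admitted only when $s\ge2$.

- **(T1)** $j+c=0$, or $j+c=1$ and $\rho\not\equiv0$.
- **(T2)** $(j,c)=(1,1)$ and $\rho=a_1u^2+a_2uv^2+a_3v^4+{}$terms of higher weight, with $a_1a_3(a_2^2-4a_1a_3)\ne0$. Here $u$ has weight 2 and $v$ has weight 1.
- **(T3)** $c=0$, $j\in\{2,3\}$, and no principal minor of $A$ vanishes.
- **(T4)** $(j,c)=(2,0)$, $A_{11}A_{22}\ne0=\det A$, and the cubic part of $\rho$ is nonzero on $\ker A$.
- **(T5)** $(j,c)=(2,0)$, $A_{11}=0$, $A_{12}A_{22}\ne0$, and the coefficient of $u_1^3$ is nonzero.

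The optimality conditions of [16] correspond to $j=c=0$.

**Lemma 2.5.** *(a) At a tame zero, the origin is an isolated complex zero of $F=\big((u_i\partial_{u_i}P)_i,\ \partial_vP\big)$.*

*(b) Let $e=\dim v$. The 6-jets at $\zeta$ of nonnegative polynomials with a non-tame zero at $\zeta$ lie in a set of codimension at least $1+e+\kappa$, which depends semi-algebraically on $\zeta$.*

**Proof.** (a) A complex zero of $F$ near $0$ has $u''=0$ and $v''=\phi$. It gives a critical point of the restriction of $\rho$ to a subspace $\{u_i=0,\ i\in J\}$.

Except in type (T2), each such restriction is defined on a point, or is a nonzero germ in one variable, or has an invertible Hessian, or has corank one with a nonzero cubic on the kernel. In each case its critical point is isolated.

In type (T2), the weighted leading parts of $u\partial_u\rho$ and $\partial_v\rho$ are $u(2a_1u+a_2v^2)$ and $2v(a_2u+2a_3v^2)$. They have no common complex zero except $0$, and the claim follows by rescaling.

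(b) There are finitely many choices of coordinates and splittings; fix one. The vanishing of $P$, $\partial_vP$ and $\partial_{u'}P$ at $0$ imposes $1+e+j$ conditions.

For $k\ge2$, the $k$-jet of $\rho$ is a rational function of the $k$-jet of $P$. Adding a polynomial in $(u',v')$ to $P$ adds the same polynomial to $\rho$. So the coefficients of $\rho$ of degrees $2,\dots,6$ can be used as coordinates on jets, and it suffices to find $\kappa-j$ independent conditions on them. By nonnegativity, both the quadratic and the cubic part of $\rho(0,v)$ vanish.

If $c\ge2$, this already gives at least $3+4$ conditions. If $j+c=1$, then $\rho\equiv0$ gives five. If $(j,c)=(1,1)$, nonnegativity also kills the coefficient of $uv$. Together with $v^2$, $v^3$ and the failure of (T2), this gives four conditions.

There remains $j\ge2$, which cannot occur when $\kappa=5$. Nothing is needed if $j\ge\kappa$, so let $\kappa=4$ and $j\in\{2,3\}$. If $c=1$, the coefficients of $v^2$ and $v^3$ give two conditions. If $(j,c)=(3,0)$, some principal minor vanishes. If $(j,c)=(2,0)$, then up to exchanging $u_1$ and $u_2$ there are two possibilities:

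- $A_{11}=0$, and one of $A_{12}$, $A_{22}$ and the coefficient of $u_1^3$ vanishes;
- $A_{11}A_{22}\ne0=\det A$, and the cubic vanishes on $\ker A$.

Each has codimension two. $\square$

### 2.3. On the stability of local certificates

A *family* is a sequence $h_\nu=H(t_\nu,\cdot)$, where $t_\nu\to t_\infty$ in some $\mathbb R^N$ and $H$ is real analytic near $(t_\infty,0)$. Its *limit* is $H(t_\infty,\cdot)$. We freely pass to subsequences and shrink the neighborhood of $0$, which never depends on $\nu$. Any bounded numerical sequence may thus be added to the parameters. The implicit function theorem and Weierstrass preparation, applied to $H$, produce families.

A family whose limit is positive at $0$ is called a *unit*. It is the square of a family. A family is *certified* if, along a subsequence,
$$h_\nu=\sum_{|J|\le s}\sigma_{J,\nu}\prod_{i\in J}u_i ,$$
where each $\sigma_{J,\nu}$ is a finite sum of squares of families. This property is preserved by sums and by multiplication by sums of squares. It is also preserved by families of local diffeomorphisms that multiply each $u_i$ by a unit and whose limit fixes $0$.

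**Lemma 2.6.** *Let $\rho_0(u,v)$ be weighted homogeneous, with positive integer weights. Suppose that the monomials $e_1,\dots,e_l$ span $\mathbb R\{u,v\}/(u_i\partial_{u_i}\rho_0,\ \partial_v\rho_0)$. Let $\rho_\nu$ be a family whose limit is $\rho_0$ plus terms of higher weight. Then $\rho_\nu=Q_\nu\circ\Phi_\nu$, where $Q_\nu$ is a convergent sequence in $\operatorname{span}(\rho_0,e_1,\dots,e_l)$, and $\Phi_\nu$ is a family of local diffeomorphisms that multiply each $u_i$ by a unit.*

**Proof.** First let $H(\tau,w)$ be any analytic germ with $H(0,\cdot)=\rho_0$, and put $G=H+\sum\beta_ke_k$. Let the $X_i$ be the vector fields $u_i\partial_{u_i}$ and $\partial_{v_i}$. By the preparation theorem, for the last parameter $\tau_N$ we can write
$$\partial_{\tau_N}G=\sum_i a_i(\tau,\beta,w)\,X_iG+\sum_k b_k(\tau,\beta)\,e_k .$$
The field $\partial_{\tau_N}-\sum a_iX_i-\sum b_k\partial_{\beta_k}$ annihilates $G$. It is tangent to each $\{u_i=0\}$ and projects to the space of $(\tau,\beta)$. Its flow to $\{\tau_N=0\}$ removes the parameter $\tau_N$. Repeating this for the other parameters and then setting $\beta=0$ gives
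$$H(\tau,w)=\Big(\rho_0+\sum\beta_k(\tau)e_k\Big)(\Phi(\tau,w))\tag{5}$$
near the origin. Here $\Phi(0,\cdot)$ is the identity, and $\Phi$ multiplies each $u_i$ by a positive function.

Now let $\omega$ be the weight of $\rho_0$, and let $\varepsilon\cdot w$ be the weighted dilation. Consider $\varepsilon^{-\omega}\rho_\nu(\varepsilon\cdot w)$, and regard its Taylor coefficients of weight less than $\omega$ as independent parameters. Together with $\varepsilon$ and $t_\nu-t_\infty$, they parametrize an analytic germ $H$ as above. Fix a small $\varepsilon>0$. The other parameters then tend to $0$ as $\nu\to\infty$, so (5) applies for large $\nu$. $\square$

**Proposition 2.7.** *A family $P_\nu$ that is nonnegative on $\{u\ge0\}$, and whose limit has a tame zero at $0$, is certified.*

**Proof.** Formula (4) holds with parameters, and its last two terms are certified. So it suffices to treat the reduced family $\rho_\nu$, which is nonnegative for $u\ge0$.

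*Type (T1).* If there are no variables, $\rho_\nu$ is a nonnegative constant. In one variable, $\rho_\nu$ is a unit times a monic polynomial whose roots tend to $0$. This polynomial is nonnegative on $\mathbb R$ if $c=1$, and on $[0,\infty)$ if $j=1$. It therefore equals $\sigma_0$, respectively $\sigma_0+u\sigma_1$, with s.o.s. polynomials of bounded degree. Lemma 2.3 applies. We shall reuse this one-variable statement.

*Type (T2).* Let $\rho_0=a_1u^2+a_2uv^2+a_3v^4$. The ideal $(u\partial_u\rho_0,\partial_v\rho_0)$ contains $2a_1u^2v+a_2uv^3$ and $a_2u^2v+2a_3uv^3$. Hence it contains $u^2v$ and $uv^3$, and then $v^5$ and $u^3$. So it contains every monomial of weight at least five.

By Lemma 2.6 we may replace $\rho_\nu$ by polynomials $Q_\nu$ of weight at most four. After a translation in $v$, the limit of $\Phi_\nu$ fixes $0$, and it then preserves the filtration by weight. So $\lim Q_\nu$ is $\rho_0$ up to a rescaling of $u$ and $v$.

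Now $\rho_0\ge0$ on $\{u\ge0\}$, and it has no zero there except $0$, since such a zero would annihilate $u\partial_u\rho_0$ and $\partial_v\rho_0$. Thus, for large $\nu$, $Q_\nu$ is positive on the half-plane outside a small neighborhood of $0$. It is nonnegative inside that neighborhood by hypothesis.

By Hilbert's theorem, $Q_\nu(y^2,v)$ is s.o.s. Splitting each square root into its even and odd parts in $y$, and averaging over $y\mapsto-y$, gives $Q_\nu=\sigma_0+u\sigma_1$. Apply Lemma 2.3.

*Type (T3).* We may assume $j=3$, by adding $u_3^2$ and setting $u_3=0$ at the end. The matrix $A$ is strictly copositive, because a nonzero zero of $u^TAu$ on the orthant would give a singular principal submatrix.

Suppose first that $A\succ0$. A minimizer $u^\nu$ of $\rho_\nu$ on a small cube $[0,\delta]^3$ tends to $0$. The vector $\mu_\nu=\nabla\rho_\nu(u^\nu)$ is nonnegative and orthogonal to $u^\nu$. Hence
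$$\rho_\nu=\rho_\nu(u^\nu)+\langle\mu_\nu,u\rangle+(u-u^\nu)^TB_\nu(u)(u-u^\nu),$$
where the limit of $B_\nu$ equals $A$ at $0$. This is certified.

Otherwise $A$ is not positive semidefinite. We check that the square-free monomials span the quotient by the ideal $(u_i(Au)_i)_i$.

- In degree two, this follows from $A_{ii}\ne0$.
- In degree three, work modulo $u_1u_2u_3$. The $2\times2$ minors eliminate each $u_i^2u_k$, and then each $u_i^3$.
- The ideal contains each $u_1u_2u_3(Au)_i$. Since $\det A\neq0$, it contains all forms of degree four.

By Lemma 2.6 we may therefore assume
$$\rho_\nu=Q_\nu+\tau_\nu u_1u_2u_3,$$
where $Q_\nu$ is quadratic and tends to $u^TAu$, after a positive rescaling of the variables.

For large $\nu$, $Q_\nu$ attains its minimum over $\mathbb R^3_+$ at a point tending to $0$. This point is not interior, since the Hessian is indefinite. So $Q_\nu=\rho_\nu\ge0$ there, and $Q_\nu\ge0$ on $\mathbb R_+^3$. Diananda's theorem, applied to the homogenization, gives
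$$Q_\nu=\sigma_\nu+\sum_in_{i,\nu}u_i+\sum_{i<k}n_{ik,\nu}u_iu_k ,$$
with $\sigma_\nu$ s.o.s. and nonnegative coefficients. By Lemma 2.3 all terms may be assumed to converge. As $A\not\succeq0$, one of the $n_{ik,\nu}$, say $n_{12,\nu}$, has a positive limit. Then $n_{12,\nu}+\tau_\nu u_3$ is a unit, which absorbs the cubic term.

In the remaining cases we omit the index $\nu$ and mark limits with a bar. In type (T4) we rescale so that $u^TAu=(u_1\pm u_2)^2$.

*Type (T4) with $A_{12}<0$.* Let $(b_1,b_2)=\nabla\rho(0)$. Choose $\theta=0$ if $b_1\le0$, choose $\theta=1$ if $b_1>0\ge b_2$, and choose $\theta=b_1/(b_1+b_2)$ otherwise. Use the coordinates
$$\xi=\theta u_1+(1-\theta)u_2,\qquad\eta=u_1-u_2 .$$
Minimizing in $\eta$ gives $\rho=\psi(\xi)+U\,(\eta-\chi(\xi))^2$, where $U$ is a unit, $\bar\psi$ has order three, and $\bar\chi(0)=\bar\chi'(0)=0$.

The sign of $\chi(0)$ is opposite to that of $\partial_\eta\rho(0)=(1-\theta)b_1-\theta b_2$. Our choice of $\theta$ therefore gives $(1-\theta)\chi(0)\ge0\ge\theta\chi(0)$. As $|\chi'|\le1$ near $0$, the curve
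$$u_1=\xi+(1-\theta)\chi(\xi),\qquad u_2=\xi-\theta\chi(\xi)$$
lies in the quadrant for small $\xi\ge0$. So $\psi\ge0$ there, and the one-variable case gives $\psi=\sigma_0+\xi\sigma_1$. This certifies $\rho$.

*Type (T5), and type (T4) with $A_{12}>0$.* In both cases $A_{12},A_{22}>0$. By Weierstrass preparation, up to a unit,
$$\rho=u_2^2+2b(u_1)u_2+h(u_1),\qquad \bar b(0)=0,\quad \bar b'(0)>0 .$$
Nonnegativity gives $h\ge0$ and $b+\sqrt h\ge0$ on some interval $[0,\delta]$. For any family $\omega(u_1)$,
$$\rho=(u_2+\omega)^2+2(b-\omega)u_2+(h-\omega^2).$$
Since $s\ge2$, it suffices to find $\omega$ such that both $b-\omega$ and $h-\omega^2$ have the form $\sigma_0+u_1\sigma_1$.

In type (T5), $\bar h$ has order three. By the one-variable case, $h=|a|^2+u_1\sigma$ for a vector-valued family $a$, and necessarily $\bar a(0)=\bar a'(0)=0$. Choose unit vectors $e$ with $\langle e,a(0)\rangle=\sqrt{h(0)}$, and put $\omega=-\langle e,a\rangle$. Then $h-\omega^2=|a-\langle e,a\rangle e|^2+u_1\sigma$. Moreover, $b-\omega$ is a nonnegative constant plus $u_1$ times a unit.

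In type (T4), we exchange the variables beforehand if necessary, so that the cubic part of $\bar\rho$ is negative at $(1,-1)$. Write $h$ as a unit times a monic quadratic, and divide $u_2$ by the square root of that unit. We may thus assume that $h$ itself is a monic quadratic with $\bar h=u_1^2$.

These operations change the cubic part only by multiples of $u_1+u_2$. Its value at $(1,-1)$ is now $-\bar b''(0)$, so $\bar b''(0)>0$. Hence $b$ is increasing and convex on $[0,\delta]$.

If $h'(0)\ge0$, take $\omega=-\sqrt{h(0)}$. Then $h-\omega^2=u_1^2+h'(0)u_1$, and $b-\omega\ge0$ on $[0,\delta]$.

If $h'(0)<0$, the minimum point $\alpha$ of $h$ lies in $(0,\delta)$. So $h=|a|^2$ with $a=(u_1-\alpha,\beta)$. The minimax theorem gives
$$\max_{|e|\le1}\ \min_{[0,\delta]}\,(b+\langle e,a\rangle)=\min_{[0,\delta]}\,(b+\sqrt h)\ge0 .$$
Take $\omega=-\langle e,a\rangle$ for a maximizing $e$. Then $h-\omega^2=a^T(I-ee^T)a$ is a sum of squares, and $b-\omega\ge0$ on $[0,\delta]$.

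For both choices, the limit of $b-\omega$ has a nonzero second derivative, so the one-variable case applies to it. $\square$

## 3. Exact computation of $\widehat f$ by SDP-relaxations

### 3.1. Notation and definitions

Let
$$M_r=\Big\{\sum_{|J|\le s}\sigma_Jg_J:\ \sigma_J\text{ s.o.s.},\ \deg(\sigma_Jg_J)\le2r\Big\}.$$
This convex cone is closed by Lemma 2.3. For $2r\ge\max(\deg p,\,1+\deg q,\,\max_i\deg g_i)$, define
$$\mathbf Q_{rx}:\qquad f_r(x)=\inf\{L(p):\ L\ge0\text{ on }M_r,\ L(q)=1,\ L(z_iq)=x_i\ \ \forall i\},$$
where $L$ ranges over the linear forms on $\mathbb R[z]_{2r}$. The dual SDP is
$$\mathbf Q^*_{rx}:\qquad\sup\{\gamma+\langle\lambda,x\rangle:\ p-(\gamma+\langle\lambda,z\rangle)q\in M_r\}.$$
The choice $s=1$ is the hierarchy of [13, Theorem 3.2], and $s=m$ is that of [13, Remark 3.4]. The functions $f_r$ are convex, and
$$\sup\mathbf Q^*_{rx}\le f_r(x)\le f_{r+1}(x)\le\widehat f(x).\tag{6}$$

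**Assumption 3.1.** For some $R$ and $r$, one has $R-|z|^2\in M_r$.

For $s=1$ this is equivalent to the assumption made in [13]. It is automatic when $s\ge m$ [22], and when the $g_i$ are affine. Putinar's theorem [17] then states that every polynomial positive on $\mathbf D$ belongs to some $M_r$. Enclosing such a polynomial in a small simplex of positive polynomials, we obtain:

$(*)$ If $b_\nu\to b$ in $\mathbb R[z]_d$ and $b>0$ on $\mathbf D$, then one $M_r$ contains $b_\nu$ for all large $\nu$.

### 3.2. Finite convergence

We first extend $(*)$ to limits with tame zeros.

**Proposition 3.2.** *Let Assumptions 2.1 and 3.1 hold. Let $P\in\mathbb R[z]_d$ be nonnegative on $\mathbf D$, with only tame zeros in $\mathbf D$. Then there are an order $r$ and a neighborhood of $P$ in $\mathbb R[z]_d$ in which every polynomial nonnegative on $\mathbf D$ belongs to $M_r$.*

**Proof.** It suffices to show that any sequence $P_\nu\to P$ of nonnegative polynomials has a subsequence in one $M_r$. By $(*)$ we may assume that $P$ has a zero.

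*Step 1: subtracting univariate squares.* At a zero $\zeta$, form $F_\nu$ from $P_\nu$ as in Lemma 2.5(a). For a small fixed $\theta>0$ and a feasible $w$ near $0$, the point
$$w-\theta\big((u_i^2\partial_{u_i}P_\nu)_i,\ \partial_vP_\nu\big)$$
is feasible. By Taylor's formula, the value of $P_\nu$ there is at most $P_\nu(w)-\frac\theta2|F_\nu(w)|^2$. Hence
$$|F_\nu|^2\le CP_\nu\quad\text{on }\mathbf D\text{ near }\zeta .\tag{7}$$
The same holds for $P$. By Lemma 2.5(a), $P$ has finitely many zeros in $\mathbf D$.

By the same lemma and the analytic Nullstellensatz, $\mathbb R\{w\}/(F)$ is finite-dimensional. Let $t$ be the coefficient vector of a perturbation of $P$. By the preparation theorem, $\mathbb R\{t,w\}/(F)$ is a finite $\mathbb R\{t\}$-module, so each $z_i$ is integral over $\mathbb R\{t\}$. We obtain convergent monic polynomials $W_{\zeta,i,\nu}(z_i)$ of fixed degree, whose limits vanish at $\zeta_i$, with
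$$|W_{\zeta,i,\nu}|\le C|F_\nu|\quad\text{near }\zeta .$$

For an even integer $N\ge2$, put
$$V_{i,\nu}(z_i)=\prod_\zeta\ \prod_{\omega}\,(z_i-\operatorname{Re}\omega)^N,$$
where $\omega$ runs over the complex roots of $W_{\zeta,i,\nu}$, with multiplicity. These polynomials are monic squares with bounded real roots, and they converge. On $\mathbf D$ they satisfy $V_{i,\nu}\le C|W_{\zeta,i,\nu}|^2$.

Use (7) near the zeros of $P$, and the positivity of $P$ elsewhere. We find $\varepsilon>0$ such that, for large $\nu$,
$$S_\nu:=P_\nu-\varepsilon\sum_iV_{i,\nu}\ge\tfrac12P_\nu\quad\text{on }\mathbf D .$$
The limit of $S_\nu$ has the same zeros in $\mathbf D$ as $P$, and agrees with $P$ to order $N-1$ at each of them. We choose $N$ so large that these zeros remain tame.

*Step 2: a smooth certificate.* Let $\mathbf B=[-R,R]^n$ be large enough to contain $\mathbf D$ and to have all roots of the $V_{i,\nu}$ in $[-R,R]$. Near each point of $\mathbf B$ we have a local certificate for $S_\nu$:

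- near the zeros of $P$ in $\mathbf D$, by Proposition 2.7;
- near the other points of $\mathbf D$, because $S_\nu$ is a unit;
- near a point where $g_i<0$, because $S_\nu=Cg_i+(S_\nu-Cg_i)$ and the second term is a unit for large $C$.

Only the finitely many zeros require passing to a subsequence. A finite smooth partition of unity of the form $\sum\chi_k^2=1$ gives
$$S_\nu=\sum_{|J|\le s}g_J\sum_la_{Jl,\nu}^2\quad\text{on }\mathbf B,\qquad a_{Jl,\nu}\to a_{Jl}\ \text{ in }C^\infty(\mathbf B).$$

*Step 3: a polynomial certificate.* For $a\in C^\infty(\mathbf B)$, let $R_ia$ be its Hermite interpolant in $z_i$ at the roots of $V_{i,\nu}$. Then $a=R_ia+V_{i,\nu}D_ia$, where $D_ia$ is a divided difference. Put $R=R_1\cdots R_n$ and $T_i=D_iR_{i-1}\cdots R_1$. These operators depend on $\nu$, and
$$a=Ra+\sum_iV_{i,\nu}T_ia .\tag{8}$$

The operator $R$ is a projection onto polynomials of bounded degree. By (8), its kernel is the ideal of $C^\infty(\mathbf B)$ generated by the $V_{i,\nu}$. Each $T_i$ maps polynomials to polynomials without raising the degree. Let $k=\sum_i\deg V_{i,\nu}$. Divided differences are bounded by the corresponding derivatives, so $R:C^k\to C^k$ and $T_i:C^k\to C^0$ are bounded uniformly in $\nu$.

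Given $\eta\in(0,1)$, choose polynomials $\tilde a_{Jl}$ within $\eta$ of $a_{Jl}$ in $C^k(\mathbf B)$, and set
$$\tilde a_{Jl,\nu}=\tilde a_{Jl}+R(a_{Jl,\nu}-\tilde a_{Jl}).$$
These polynomials have degrees bounded independently of $\nu$. The difference $\tilde a_{Jl,\nu}-a_{Jl,\nu}$ lies in $\ker R$, and has $C^k$ norm $O(\eta)$ for large $\nu$. Therefore the polynomial
$$\Delta_\nu=S_\nu-\sum_{J,l} g_J\,\tilde a_{Jl,\nu}^2$$
lies in $\ker R$ and has $C^k$ norm $O(\eta)$. By (8),
$$P_\nu=\sum_{J,l}g_J\,\tilde a_{Jl,\nu}^2+\sum_iV_{i,\nu}\,(\varepsilon+T_i\Delta_\nu).$$

Fix $\eta$ so small that $|T_i\Delta_\nu|\le\varepsilon/2$ on $\mathbf B$. Along a subsequence, the polynomials $\varepsilon+T_i\Delta_\nu$ converge to polynomials positive on $\mathbf D$. By $(*)$ they lie in one $M_r$. Since the $V_{i,\nu}$ are squares of fixed degree, the proof is complete. $\square$

We can now prove the main result.

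**Theorem 3.3.** *Let Assumptions 2.1 and 3.1 hold, let $q>0$ on $\mathbf D$, let $d\ge8$, and let $\kappa$ be as in (1). For generic $p\in\mathbb R[z]_d$ there is a closed semi-algebraic set $\Sigma\subset\mathbf K$ with*
$$\dim\Sigma\le n-\kappa$$
*and the following property. For every compact $C\subset\mathbf K_{\rm Lip}\setminus\Sigma$, in particular for every compact $C\subset\operatorname{int}\mathbf K\setminus\Sigma$, there is $r_C$ such that*
$$\max\mathbf Q^*_{rx}=f_r(x)=\widehat f(x)\qquad\text{for all }x\in C,\ r\ge r_C .$$

**Proof.** Partition $\mathbf D$ according to the set of active constraints. The pieces are manifolds, by Assumption 2.1. Fix $0\le k\le n$ and a list of $k+1$ pieces, of dimensions $e_0,\dots,e_k$.

Let $\mathcal I$ be the semi-algebraic set of tuples $(p,\lambda,\gamma,\zeta_0,\dots,\zeta_k)$ in which the $\zeta_i$ are affinely independent points of these pieces, and $P=p-(\gamma+\langle\lambda,z\rangle)q$ satisfies:

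- its 6-jet at $\zeta_0$ lies in the set given by Lemma 2.5(b);
- for $i\ge1$, it vanishes at $\zeta_i$, together with its differential along the piece.

Choose affine functions $\beta_i$ with $\beta_i(\zeta_l)=\delta_{il}$. Adding $\beta_i^2$ times an affine function to $p$ adjusts its 1-jet at $\zeta_i$ arbitrarily. Adding $\beta_0^2$ times an element of $\mathbb R[z]_6$ then adjusts its 6-jet at $\zeta_0$ arbitrarily. Neither operation changes the 1-jets at the other points.

Since $d\ge8$, for fixed $(\lambda,\gamma,\zeta_0,\dots,\zeta_k)$ the admissible $p$ thus have codimension at least $\kappa+\sum_{i=0}^k(1+e_i)$. Hence
$$\dim\mathcal I\le\dim\mathbb R[z]_d+(n+1)-(k+1)-\kappa .$$
For generic $p$, the fiber of $\mathcal I$ over $p$ has dimension at most $n-k-\kappa$. The union of the affine spans of $\zeta_0,\dots,\zeta_k$ over this fiber then has dimension at most $n-\kappa$. Take the union of these sets over the finitely many choices of $k$ and of pieces. Let $\Sigma$ be the closure of its intersection with $\mathbf K$.

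Suppose that $\lambda\in\partial\widehat f(x)$ and that $P_\lambda$ has a non-tame zero $\zeta_0$. Complete $\zeta_0$, by other zeros, to an affine basis of the span of all zeros of $P_\lambda$ in $\mathbf D$. By (3), $x\in\Sigma$.

Now take $C$ as in the statement, and $\ell$ as in Lemma 2.2(a). The set
$$\Lambda=\{\lambda:\ |\lambda|\le\ell,\ \lambda\in\partial\widehat f(x)\text{ for some }x\in C\}$$
is compact. For $\lambda\in\Lambda$, all zeros of $P_\lambda$ in $\mathbf D$ are tame. Proposition 3.2 and compactness give one $r_C$ with $P_\lambda\in M_{r_C}$ for all $\lambda\in\Lambda$.

Every $x\in C$ has a subgradient $\lambda\in\Lambda$. The pair $(\lambda,\gamma(\lambda))$ is feasible for $\mathbf Q^*_{rx}$ when $r\ge r_C$, and its value is $\widehat f(x)$ by (3). Conclude with (6). $\square$

**Corollary 3.4.** *Under the hypotheses of Theorem 3.3, and for generic $p$:*

*(a) The volume of $\{x\in\mathbf K:\ f_r(x)\ne\widehat f(x)\}$ tends to zero.*

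*(b) One has $f_r=\widehat f$ on all of $\mathbf K$, for some $r$, in each of the following cases:*

- *$\mathbf D=\{1-|z|^2\ge0\}$ and $n\le4$;*
- *$\mathbf D$ is a simple polytope given by its facet inequalities, $s\ge2$ and $n\le3$.*

**Proof.** For (a), the set $\Sigma\cup\partial\mathbf K$ is closed and has measure zero. For (b), $\Sigma$ is empty, and Lemma 2.2(b) allows $C=\mathbf K$. $\square$

### 3.3. The ball and the cube

In this subsection $q=1$, and $\mathbf D$ is either the ball $\{1-|z|^2\ge0\}$ or the cube $\{z_i\ge0,\ 1-z_i\ge0\}$. Let $E$ be the set of points of $\mathbf K$ that have no neighborhood in $\mathbf K$ on which some $f_r$ equals $\widehat f$. For generic $p$, Theorem 3.3 and Lemma 2.2(b) give $E\subset\Sigma$.

**Theorem 3.5.** *Let $\mathbf D$ be the ball or the cube, let $s\ge1$ and $d\ge8$, and suppose that $n\ge\kappa$. For all $p$ in a nonempty open subset of $\mathbb R[z]_d$, the set $E$ contains a semi-algebraic set of dimension $n-\kappa$.*

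*Consequently, a generic $p$ satisfies $f_r=\widehat f$ on $\mathbf K$ for some $r$ if and only if:*

- *$n\le4$, on the ball;*
- *$n\le3$, on the cube with $s\ge2$;*
- *$n=1$, on the cube with $s=1$.*

**Proof.** We begin with a necessary condition for $x\notin E$.

$(**)$ Let $P_\nu=p-\gamma_\nu-\langle\lambda_\nu,z\rangle$ be nonnegative on $\mathbf D$, and converge to a polynomial whose only zero in $\mathbf D$ is $x$. If $x\notin E$, then one $M_r$ contains $P_\nu$ for all large $\nu$.

Indeed, $f_r=+\infty$ off $\mathbf K$. This is immediate for the cube, and follows from $L(z_i)^2\le L(z_i^2)$ for the ball. So, for some $r$, $f_r=\widehat f$ on a neighborhood of $x$ in $\mathbb R^n$.

A minimizer $x_\nu$ of $P_\nu$ on $\mathbf D$ tends to $x$, and it minimizes $\widehat f-\langle\lambda_\nu,\cdot\rangle$. For large $\nu$ it is thus a local minimizer, hence a global one, of the convex function $f_r-\langle\lambda_\nu,\cdot\rangle$. It follows that $f_r\ge\gamma_\nu+\langle\lambda_\nu,\cdot\rangle$ everywhere.

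So $L(P_\nu)\ge0$ for every $L$ that is nonnegative on $M_r$ and has $L(1)=1$. By scaling, and by adding a small multiple of a point evaluation, the normalization may be dropped. Since $M_r$ is closed, $P_\nu\in M_r$.

*The cube.* Here $\kappa=2$ if $s=1$, and $\kappa=4$ if $s\ge2$. Let $\mathcal C$ be the closed cone of quadratics on $\mathbb R^\kappa$ of the form
$$\sigma+\sum_in_iu_i+\sum_{i<k}n_{ik}u_iu_k,$$
with $\sigma$ s.o.s. and nonnegative coefficients, the last sum being absent when $s=1$.

There is a quadratic $Q=c_0+\langle b,u\rangle+u^TAu\notin\mathcal C$ whose homogenization is strictly copositive. For $s=1$, take $1+u_1^2+4u_1u_2+u_2^2$. For $s\ge2$, take Horn's matrix plus a small multiple of the identity.

Write $z=(z',z'')\in\mathbb R^\kappa\times\mathbb R^{n-\kappa}$, and let $p$ be close to $z'^TAz'+|z''|^2$. For $x=(0,x'')$ with $x''\in(0,1)^{n-\kappa}$, put
$$P_\varepsilon=p-p(x)-\langle\nabla p(x),z-x\rangle+\varepsilon\langle b,z'\rangle+\varepsilon^2c_0 .$$
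Taylor's formula and strict copositivity give $P_\varepsilon\ge c_1(\varepsilon^2+|z-x|^2)$ on $\mathbf D$ for $\varepsilon\ge0$, with $c_1>0$. If $x\notin E$, then $(**)$ gives $P_\varepsilon\in M_r$ along a sequence $\varepsilon\downarrow0$.

Substitute $z=(\varepsilon u,x'')$ and divide by $\varepsilon^2$. Up to positive constants, the constraints become $u_i$, $1-\varepsilon u_i$ and $1$. By Lemma 2.3 we may pass to the limit, obtaining
$$c_0+\langle b,u\rangle+u^TA'u=\sum_{|J|\le s}\sigma_J\prod_{i\in J}u_i,\qquad A'=\tfrac12\partial^2_{z'}p(x).$$
The leading forms on the right are nonnegative on the orthant, so they cannot cancel. Every term therefore has degree at most two, and the left side belongs to $\mathcal C$. This is impossible when $A'$ is close to $A$. So $E$ contains all these points $x$.

*The ball.* Let $n\ge5$, $g=1-|z|^2$, and
$$p_0=(1-z_n)^2+\tfrac18z_1^5+\sum_{i=2}^4(z_i-z_1^i)^2+\sum_{i=5}^{n-1}z_i^2 .$$
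On the ball $1-z_n\ge z_1^2/2$, so $p_0\ge\frac12(1-z_n)^2$. Its only zero in $\mathbf D$ is $z^0=(0,\dots,0,1)$.

For $p$ near $p_0$ and $(\lambda,\gamma)$ near $0$, the polynomial $P=p-\gamma-\langle\lambda,z\rangle$ is strongly convex in $(z_2,\dots,z_n)$ near $z^0$. Let $\Gamma(t)$ be its unconstrained local minimizer on the hyperplane $z_1=t$. Put $\psi=P\circ\Gamma$ and $\chi=g\circ\Gamma$. For $p=p_0$ one computes
$$\psi=\tfrac18t^5-\gamma-\lambda_n-\sum_{i=1}^4\lambda_it^i+O(|\lambda|^2),$$
$$\chi=-t^2-\lambda_n-\sum_{i=2}^4(t^{2i}+\lambda_it^i)+O(|\lambda|^2).$$

Consider the map
$$\Theta(\lambda,\gamma,t)=(\chi,\chi',\psi,\psi',\psi'',\psi''',\psi^{(4)})(t)\in\mathbb R^7 .$$
For $p=p_0$ it vanishes at the origin. Its Jacobian there with respect to $(\lambda_n,t,\gamma,\lambda_1,\dots,\lambda_4)$ is block triangular and invertible. So, for $p$ near $p_0$, $\Theta$ is a submersion near the origin, and its zero set there is a nonempty manifold of dimension $n-5$.

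Fix a point of this manifold, and deform it continuously to $(\lambda_\alpha,\gamma_\alpha,t_\alpha)$, for small $\alpha\ge0$, so that
$$\Theta(\lambda_\alpha,\gamma_\alpha,t_\alpha)=(\alpha^2,0,32\alpha^5,0,0,0,0).$$
We fix a small $\delta>0$ first, and then take $p$ and the parameters close enough to $p_0$ and $0$. With $\tau=t-t_\alpha$ and $|\tau|\le\delta$, we then have
$$\chi_\alpha=\alpha^2-k_\alpha(\tau)\tau^2,\qquad\psi_\alpha=32\alpha^5+l_\alpha(\tau)\tau^5,\tag{9}$$
where $k,l$ are continuous in $(\alpha,\tau)$, with $\frac12\le k\le2$ and $0<l\le1$.

We claim that $P_\alpha\ge0$ on $\mathbf D$. Away from $z^0$ this follows from closeness to $p_0$. For $z\in\mathbf D$ near $z^0$ with $z_1=t$, strong convexity and the Lipschitz property of $g$ give
$$P_\alpha(z)\ge\psi_\alpha+c_2\max(0,-\chi_\alpha)^2+c_2|z-\Gamma_\alpha(t)|^2,$$
with $c_2>0$ independent of $\delta$. If $|\tau|\le2\alpha$, then $\psi_\alpha\ge0$. If $|\tau|>2\alpha$, then $-\chi_\alpha\ge\tau^2/4$, and the right side is at least $c_2\tau^4/16-|\tau|^5>0$. This proves the claim.

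The same estimate shows that $x=\Gamma_0(t_0)$ is the only zero of $P_0$ in $\mathbf D$. Since $\nabla P_0(x)=0$, the point $x$ determines $(\lambda_0,\gamma_0,t_0)$. These points $x$ thus form a semi-algebraic set of dimension $n-5$.

Suppose that $x\notin E$. By $(**)$, $P_\alpha\in M_r$ along a sequence $\alpha\downarrow0$. Apply Lemma 2.3 and restrict to the curve $\Gamma_\alpha$. We get
$$\psi_\alpha=\sum_ia_{i,\alpha}^2+\chi_\alpha\sum_ib_{i,\alpha}^2,$$
where the functions $a_{i,\alpha}$ and $b_{i,\alpha}$ of $\tau$ are bounded in $C^3$.

For $|\tau|\le\alpha/2$, (9) gives $\chi_\alpha\ge\alpha^2/2$ and $\psi_\alpha\le33\alpha^5$. So the functions
$$\alpha^{-5/2}a_{i,\alpha}(\alpha T)\qquad\text{and}\qquad\alpha^{-3/2}b_{i,\alpha}(\alpha T)$$
are bounded for $|T|\le\frac12$. The third derivatives of the former, and the second derivatives of the latter, are $O(\alpha^{1/2})$. Along a subsequence they converge to polynomials of degree at most two and one, respectively.

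Dividing the identity by $\alpha^5$ and passing to the limit, we find that $32+l_0(0)T^5$ has degree at most four. This contradiction proves that $x\in E$.

The last assertion follows by combining these examples with Theorem 3.3 and Lemma 2.2(b). $\square$

**Example 3.6.** Genericity is needed already on the disc. Let $p=(1-z_2)^2+z_1^5/8$. The polynomials
$$P_\alpha=\big(z_2-\sqrt{1-\alpha^2}\big)^2+z_1^5/8+32\alpha^5$$
differ from $p$ by affine functions. They satisfy (9) with $k=1$ and $l=1/8$. The argument above shows that no $f_r$ equals $\widehat f$ near $(0,1)$.

## 4. The convex hull of a generic smooth semi-algebraic set

Let $\mathbf D=\{g\ge0\}$. The outer approximations of [13, §4] are
$$\mathbf K_r=\{(L(z_1),\dots,L(z_n)):\ L\ge0\text{ on }M_r,\ L(1)=1\}\supset\mathbf K .$$
The exactness theorem of [11] assumes positive curvature wherever $\mathbf D$ meets $\partial\mathbf K$. This excludes contacts with $c=1$, which occur stably for $n\ge3$ [25]. Proposition 3.2 allows them.

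**Theorem 4.1.** *Let $n\le7$, and let $d\ge8$ be even. For generic $g\in\mathbb R[z]_d$ such that $\mathbf D=\{g\ge0\}$ is compact and nonempty, there is $r$ with $\mathbf K_r=\mathbf K$.*

**Proof.** A generic $g$ has no critical point on $\{g=0\}$, so Assumption 2.1 holds. Assumption 3.1 holds because $m=1$.

Let $h$ be a nonconstant affine function, nonnegative on $\mathbf D$, that vanishes at $\zeta\in\mathbf D$. Then $g(\zeta)=0$, and $\nabla h$ is a positive multiple of $\nabla g(\zeta)$. So $j=0$.

After renumbering the coordinates, we can write locally
$$g=U\cdot(z_n-\zeta_n-\eta(v)),\qquad U(\zeta)\ne0,\qquad v=(z_i-\zeta_i)_{i<n}.$$
This identifies the 8-jets of $g$ satisfying $g(\zeta)=0\neq\partial_ng(\zeta)$ with the pairs formed by a 7-jet of $U$ and an 8-jet of $\eta$. The restriction of $h$ to $\{g=0\}$ is a nonzero multiple of $\eta$ minus its linear part.

If $\zeta$ is not tame, then either $c\ge2$, or $c=1$ and the coefficients of $\rho$ of degrees $2,\dots,8$ vanish. As in Lemma 2.5(b), each case imposes at least seven conditions on the 8-jet of $\eta$. Counting also the equation $g(\zeta)=0$, the corresponding pairs $(g,\zeta)$ form a set of dimension at most
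$$\dim\mathbb R[z]_d+n-8<\dim\mathbb R[z]_d .$$
For generic $g$ there is therefore no such $\zeta$.

The functions $h_a=\langle a,z\rangle-\min_{\mathbf D}\langle a,\cdot\rangle$, with $|a|=1$, form a compact set and have only tame zeros in $\mathbf D$. By Proposition 3.2 they all lie in one $M_r$. Each $h_a$ is then nonnegative on $\mathbf K_r$, whence $\mathbf K_r\subset\mathbf K$. $\square$

We do not claim that the bound $n\le7$ is optimal.
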